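# How Many Tasks Does Representation Learning Need? Matching Bounds for Every Spectrum at Fixed Rank and Task Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task representation learning recovers a shared $r$-dimensional subspace of $\mathbb R^d$ from $T$ linear regression tasks with $n$ samples each. The decentralized guarantees of Moothedath and Vaswani require $n$ to grow with the condition number $\kappa$, and their initialization pays a factor $\kappa^4/\epsilon^2$ for accuracy $\epsilon$. We determine how many tasks are needed when $n$ and $r$ are fixed, the inputs are Gaussian, and the right singular vectors of the task matrix are incoherent. For every spectrum $\sigma_1\ge\dots\ge\sigma_r$, every noise level and $\epsilon\le1/9$, we prove a lower bound for all estimators. A polynomial-time decentralized algorithm matches it up to a constant once $d$ exceeds a constant and $\log\log(\kappa/\epsilon)$. Without noise, and for $n\le r-2$, the answer is

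$$T\asymp\frac{d}{\epsilon^2}\cdot\frac{\sigma_n\,\sigma_{n+1}\,\sigma_{n+2}\,\sigma_{n+3}}{\sigma_r^4\,\log(e\,\sigma_{n+3}/\sigma_{n+4})},$$

where $\sigma_i=\sigma_r$ for $i>r$. Thus the $n-1$ largest singular values cost nothing, and the next four replace $\kappa^4$. In the worst case over noiseless instances, the factor $\kappa^4/\epsilon^2$ is necessary exactly when $n\le r-5$.

## I. Introduction

A shared representation lets many small data sets do the work of a large one. This matters most in decentralized learning, where there may be very many tasks and only a few samples for each.

Moothedath and Vaswani [1] gave a decentralized algorithm for the noiseless linear version of this problem. It reaches accuracy $\epsilon$ if $nT\gtrsim\kappa^6\mu^2(d+T)r(\kappa^2r+\log(1/\epsilon))$, where $\mu$ measures incoherence. Its spectral initialization alone reaches accuracy $\epsilon$ if

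$$nT\gtrsim\kappa^4\mu^2(d+T)r/\epsilon^2.\tag{1}$$

They ask how the initialization guarantee can be improved. Because of the term $d+T$, both conditions require a large $n$, however many tasks there are. We therefore ask: *if each task has a fixed number of samples, possibly fewer than the rank, how many tasks are necessary and sufficient?*

### A. Problem Setting and Notations

**Problem setting.** For $t\in[T]$ we observe $X_t\in\mathbb R^{n\times d}$ and

$$y_t=X_t\theta_t^\star+\nu\,\omega_t .$$

The noise level $\nu\ge0$ is known, and $\nu=0$ is the model of [1]. The matrix $\Theta^\star=[\theta_1^\star,\dots,\theta_T^\star]$ is deterministic and has rank $r$. The tasks are divided among the nodes of a connected undirected network, which has a designated node 1.

**Preliminaries.** Let $U^\star\in\mathbb R^{d\times r}$ and $V^\star=[v_1^\star,\dots,v_T^\star]\in\mathbb R^{r\times T}$ hold the left and right singular vectors of $\Theta^\star$. The goal is a basis matrix $U\in\mathbb R^{d\times r}$ with

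$$\mathrm{SD}_2(U,U^\star):=\|(I-UU^\top)U^\star\|\le\epsilon .$$

This distance is a metric on $r$-dimensional subspaces.

**Assumption 1.1 (Incoherence).** $\|v_t^\star\|^2\le\mu^2r/T$ for all $t$, where $\mu\ge3$ is a constant.

**Assumption 1.2.** All entries of the $X_t$ and $\omega_t$ are independent standard Gaussians.

Assumption 1.1 is the incoherence condition of [11]. It implies the condition $\|\theta_t^\star\|^2\le\mu^2r\|\Theta^\star\|^2/T$ used in [1], so our lower bound also holds under that condition. Our upper bound needs the stronger form.

A *spectrum* is a vector $\sigma$ with $\sigma_1\ge\dots\ge\sigma_r>0$, and we put $\kappa=\sigma_1/\sigma_r$. Let $\mathcal P(\sigma)$ be the set of rank-$r$ matrices that satisfy Assumption 1.1 and

$$\sigma_i/2\le\sigma_i(\Theta^\star)/\sqrt T\le2\sigma_i,\qquad i\in[r].$$

Let $T^\star$ be the least integer with the following property. For every $T\ge T^\star$, some estimator reaches accuracy $\epsilon$ with probability (w.p.) at least $3/4$ on every matrix in $\mathcal P(\sigma)$.

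**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $e_i$ for the canonical basis vectors. Mutual information is $I(\cdot\,;\cdot)$, and $\log_+=\max(\log,0)$. The positive constants $c,C$, and those hidden in $\asymp$, depend only on $r,n,\mu$. They may change from line to line.

### B. Contributions

We show that $T^\star$ is governed by one explicit integral of the spectrum (Theorem 4.1). The lower bound holds even for a centralized estimator with unlimited computation that knows $\sigma$.

The matching algorithm needs no information about $\sigma$ beyond an upper bound on $\sigma_1$. Its main tool is an exact simulation. From $n$ Gaussian samples, a task can create one sample whose input is small in $n-1$ prescribed directions, at only a constant cost in probability. Further directions are shrunk by rejection sampling. The lower bound shows that no other use of the $n$ samples does better by more than a constant.

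## II. Related Work

**Alternating and gradient methods.** The method of [1] decentralizes AltGDmin [3]. Kang and Moothedath [2] reduced its communication, and [4], [5] analyze related centralized methods. The guarantees of [1]–[3] require $n\gtrsim r$. When $n\le r$, the least-squares step of AltGDmin fits every task exactly, so its gradient is zero.

**Minimax rates with noise.** The method of moments [6] works for every $n\ge1$. For fixed $n,r,\mu$ and $\nu\lesssim\sigma_1$, it uses $\kappa^4d/\epsilon^2$ tasks up to logarithms. Related estimators appear in compressive covariance estimation [10].

For noise of constant order, Niu, Su, Xu and Yang [7] proved an error lower bound of order $\sqrt{d/(nT\sigma_r^2)}+\sqrt{d/(n^2T\sigma_r^4)}$. Cai, Chakraborty and Kpotufe [8] attain it in several regimes with large $n$. These results track $n$ and $r$, which ours does not. Their lower bounds come from the noise, which hides the dependence on the intermediate singular values (Remark 2).

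**Small noise and few samples.** The closest work is by Yang and Wu [9]. For fixed $n$ and $r$, they take the task coefficients to be random isotropic Gaussians of known strength. They find four regimes, namely $n>r$, $n=r$, $n=r-1$ and $n\le r-2$. Their estimators use pairwise tests or a search over a net.

For a flat spectrum, our formula gives their homogeneous rates, so those four regimes are due to them. We treat arbitrary spectra and deterministic tasks, and we attain the rates in polynomial time. To our knowledge, the dependence on the spectrum was not previously known.

**Techniques.** We use several earlier ideas:

- integrating out random task coefficients in a lower bound [7], [9];
- the second-order Stein identity [12];
- shrinking a Gaussian direction by rejection sampling [13];
- recursive preconditioning of a covariance estimate [14];
- reusing data through bounded density ratios [15];
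- bounding a smallest singular value by distances between rows [16].

## III. Decentralized Learning by Flattening

Let $\Sigma=\Theta^\star\Theta^{\star\top}/T$. We call a positive semidefinite matrix $W$ of rank at most $r$ *$\delta$-accurate* if

$$\tfrac12(W+\delta^2I)\preceq\Sigma+\delta^2I\preceq2(W+\delta^2I).\tag{2}$$

The zero matrix is $\delta$-accurate for $\delta\ge2\sigma_1$. Each stage of the algorithm halves $\delta$. Throughout, we write $W=\sum_{i\le r}m_iu_iu_i^\top$, with $m_1\ge\dots\ge m_r\ge0$ and orthonormal $U=[u_1,\dots,u_r]$.

### A. Flattening One Task

Given a scale $\tau>0$, Algorithm 1 tries to turn a task into one sample whose input covariance is $G^{-1}$, where $G=I+W/\tau^2$. This is equivalent to a standard Gaussian sample for the parameter $G^{-1/2}\theta_t^\star$. If $W$ is close to $\Sigma$, the effect is to flatten the spectrum to about $\min(\sigma_i,\tau)$.

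> **Algorithm 1: Flatten**
>
> 1. Let $k=\min\{n-1,\#\{i:m_i>\tau^2\}\}$. Let $(X,y)$ be the first $k+1$ samples of the task, and let $Z=X[u_1,\dots,u_k]$.
> 2. Draw independent $h_i\sim N(0,\tau^2/m_i)$ for $i\le k$. Reject if $h^\top(Z^\top Z)^{-1}h>1$.
> 3. Using only $(Z,h)$, pick a unit vector $\xi$ with $Z^\top\xi=h$. If $k=0$, take $\xi=1$. Set $x=X^\top\xi$ and $\tilde y=\xi^\top y$.
> 4. Accept $(x,\tilde y)$ w.p. $\exp\big(-\sum_{i>k}m_i(u_i^\top x)^2/(2\tau^2)\big)$.

Step 3 is possible because the minimum-norm solution has norm at most one and $Z^\top$ has a nontrivial kernel. Lemma 6.1 shows that the overall acceptance probability is

$$p_\tau=\prod_{i\le k}(1+\tau^2/m_i)^{-1/2}\prod_{k<i\le r}(1+m_i/\tau^2)^{-1/2}.\tag{3}$$

### B. The Complete Algorithm

Algorithm 2 combines bounded moment estimates from all dyadic scales. Every stage uses all the tasks, with fresh internal randomness. The random perturbation in step 6 is what justifies this reuse.

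> **Algorithm 2**
>
> **Input:** $r,\mu,\nu,\epsilon$ and a number $\delta_0\ge2\sigma_1$.
>
> Set $\eta=1/2000$, $\Lambda^2=6\mu^4r^2/\eta$, $\delta=\delta_0$ and $A=0\in\mathbb R^{d\times r}$. Repeat:
>
> 1. Let $W=AA^\top$. If $m_r\ge\delta^2/\epsilon^2$, output $U$ and stop.
> 2. Let $M=W+\delta^2I$ and $\hat\sigma^2=m_r+\delta^2$. Let $\mathcal T=\{\tau_0,2\tau_0,4\tau_0,\dots\}$, where $\tau_0=\max(\delta,\nu)$, ending at the first term that is at least $\sqrt{m_1}$. Set
> $$\hat\gamma_\tau=\frac\delta\tau\min\Big(1,\frac{\hat\sigma}\tau\Big),\qquad J=\sum_{\tau\in\mathcal T}p_\tau\hat\gamma_\tau^2 .$$
> 3. For each task $t$ and each $\tau\in\mathcal T$, run Flatten. On rejection set $Y_{t\tau}=0$. On acceptance set
> $$Y_{t\tau}=-\Lambda^2\tau^2\cos\Big(\frac{\tilde y}{\Lambda\tau}\Big)\,(Gxx^\top G-G).$$
> 4. Sum over the network to form
> $$\tilde\Phi=\frac1{TJ}\sum_{t}\sum_{\tau\in\mathcal T}\hat\gamma_\tau^2\,M^{-1/2}Y_{t\tau}M^{-1/2}.$$
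> 5. If $m_r<7\delta^2$, obtain $\hat\Phi$ from $\tilde\Phi$ by keeping only the positive ones among its $r$ largest eigenvalues. Otherwise set $\hat\Phi=\tilde\Phi U(U^\top\tilde\Phi U)^{-1}U^\top\tilde\Phi$, and abort if $U^\top\tilde\Phi U$ is not positive definite.
> 6. Factor $\hat\Phi=FF^\top$ with $F\in\mathbb R^{d\times r}$. Draw $\Xi$ uniformly from $\{\Xi\in\mathbb R^{d\times r}:\|\Xi\|_F\le\eta\}$. Set $A\leftarrow M^{1/2}(F+\Xi)$ and $\delta\leftarrow\delta/2$.

## IV. Main Results and Discussion

### A. Main Result

For $\tau>0$, define

$$\pi(\tau)=\prod_{i=n}^{r}\min\Big(1,\frac\tau{\sigma_i}\Big),\qquad\gamma(\tau)=\frac{\epsilon\sigma_r}\tau\min\Big(1,\frac{\sigma_r}\tau\Big),$$

where $\pi\equiv1$ if $n>r$. Informally, about $1/\pi(\tau)$ tasks yield one sample flattened to scale $\tau$, and a moment estimate needs about $d/\gamma(\tau)^2$ such samples. Adding the contributions of all scales gives

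$$\mathcal I=\int_{\max(\nu,\,\epsilon\sigma_r)}^\infty\gamma(\tau)^2\,\pi(\tau)\,\frac{d\tau}\tau .\tag{4}$$

Note that $\mathcal I\le1/2$.

**Theorem 4.1.** *Fix $r$, $n$ and $\mu$, and let Assumptions 1.1 and 1.2 hold. For every spectrum $\sigma$, every $\nu\ge0$, every $0<\epsilon\le1/9$ and every $d\ge C$,*

$$\frac{c\,d}{\mathcal I}\ \le\ T^\star\ \le\ \frac{C\,\big(d+\log\log(\kappa/\epsilon)\big)}{\mathcal I}.$$

*The upper bound is attained by Algorithm 2.*

**Corollary 4.2 (Noiseless case).** *In Theorem 4.1, let $\nu=0$ and $d\ge\log\log(\kappa/\epsilon)$. Put $\sigma_i=\sigma_r$ for $i>r$. Then*

$$\frac{T^\star}d\asymp\begin{cases}1,&n>r,\\[2pt] 1/\epsilon,&n=r,\\[4pt] \dfrac{\sigma_{r-1}}{\sigma_r\,\epsilon^2\log(1/\epsilon)},&n=r-1,\\[10pt] \dfrac{\sigma_n\sigma_{n+1}\sigma_{n+2}\sigma_{n+3}}{\sigma_r^4\,\epsilon^2\log(e\sigma_{n+3}/\sigma_{n+4})},&n\le r-2.\end{cases}$$

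For a given $\kappa$, each expression is largest when $\sigma_1=\dots=\sigma_{r-1}$. This gives the following worst-case orders.

| $n$ | $>r$ | $r$ | $r-1$ | $r-2$ | $r-3$ | $r-4$ | $\le r-5$ |
|---|---|---|---|---|---|---|---|
| $T^\star/d$ | $1$ | $\frac1\epsilon$ | $\frac{\kappa}{\epsilon^2\log(1/\epsilon)}$ | $\frac{\kappa^2}{\epsilon^2}$ | $\frac{\kappa^3}{\epsilon^2}$ | $\frac{\kappa^4}{\epsilon^2\log(e\kappa)}$ | $\frac{\kappa^4}{\epsilon^2}$ |

**Remark 1.** The table shows how far the guarantees of [1] can be extended to fixed $n$. A logarithmic dependence on $1/\epsilon$ is impossible for $n\le r$. Under Assumption 1.1, the term $T$ on the right of (1) can be dropped. The remaining order $\kappa^4d/\epsilon^2$ can be improved if and only if $n\ge r-4$.

**Remark 2.** The condition number alone does not determine the cost. Let $\nu=0$ and $r\ge n+5$, and let every $\sigma_i$ equal $\kappa$ or $1$. With $n-1$ large values the cost is $d/\epsilon^2$, and with $n+4$ it is $\kappa^4d/\epsilon^2$. Large noise erases this distinction. If $n\le r$ and $\nu\ge\sigma_n$, then $\mathcal I=\epsilon^2\sigma_r^4/(4\nu^4)$, in agreement with [7].

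### B. Time and Communication Complexity

We count exact arithmetic operations. Let $S=\lceil\log_2(4\delta_0/(\epsilon\sigma_r))\rceil$. A successful run has at most $S$ stages, each with $O(S)$ scales, and costs $O(Td^2S^2)$ operations apart from forwarding. In each stage, the nodes add their matrices along a spanning tree, and node 1 broadcasts the new $A$.

Messages of size $d\times r$, as in [1], also suffice. The second case of step 5 needs only $\tilde\Phi U$. In the first case, let $Q$ be a basis for $\tilde\Phi^q\Omega$, where $q$ is odd and $\Omega$ is a $d\times r$ Gaussian matrix. By [17, Theorems 9.1 and 9.2],

$$\|(I-QQ^\top)\tilde\Phi\|\le(1+\|\Omega_2\Omega_1^{-1}\|^2)^{1/(2q)}\,\sigma_{r+1}(\tilde\Phi).$$

Here $\Omega_1$ and $\Omega_2$ are the top $r$ rows and the remaining rows of $\Omega$ in the singular basis of $\tilde\Phi$. For $q=O(\log(dS))$, the first factor is at most $2$ w.p. at least $1-1/(dS)$.

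On the event of Lemma 6.3, the positive part of $QQ^\top\tilde\Phi QQ^\top$ is then within $10\eta$ of its target. This is enough for (9) below. Hence $O(S\log(dS))$ network sums of $d\times r$ matrices suffice, at an extra failure probability of $1/d$.

### C. Proving Theorem 4.1

We prove the following two results under the hypotheses of Theorem 4.1.

**Theorem 4.3 (Lower bound).** *If $C\le T\le cd/\mathcal I$, then for every estimator $\hat U$ there is a $\Theta^\star\in\mathcal P(\sigma)$ such that $\mathrm{SD}_2(\hat U,U^\star)>\epsilon$ w.p. at least $1/3$.*

**Theorem 4.4 (Upper bound).** *If $\Theta^\star\in\mathcal P(\sigma)$ and $T\ge C(d+\log S)/\mathcal I$, then w.p. at least $1-e^{-d}$, Algorithm 2 stops after at most $S$ stages with $\mathrm{SD}_2(U,U^\star)\le\epsilon$.*

**Proof of Theorem 4.1.** Since $\mathcal I\le1/2$, Theorem 4.3 applies to $T=\lfloor cd/\mathcal I\rfloor$ when $d$ is large. For the upper bound, take $\delta_0=2\sigma_1$ in Theorem 4.4. ∎

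**Proof of Corollary 4.2.** Let $q=\max(r-n+1,0)$. Splitting (4) at $\sigma_r$ gives

$$\mathcal I=\epsilon^2\pi(\sigma_r)\int_\epsilon^1x^{q-3}\,dx+\epsilon^2\sigma_r^4\int_{\sigma_r}^\infty\frac{\pi(\tau)}{\tau^4}\,\frac{d\tau}\tau .$$

The function $\pi(\tau)/\tau^4$ equals $1/(\sigma_n\cdots\sigma_{n+3})$ on $[\sigma_{n+4},\sigma_{n+3}]$. To the right of this interval it decays at a rate between $\tau^{-1}$ and $\tau^{-4}$. To the left it falls at least linearly as $\tau$ decreases. The second term therefore has order

$$\frac{\epsilon^2\sigma_r^4\log(e\sigma_{n+3}/\sigma_{n+4})}{\sigma_n\cdots\sigma_{n+3}}.$$

It is also at least $\epsilon^2\pi(\sigma_r)/4$, so it determines the order of $\mathcal I$ when $q\ge3$. For $q=0,1,2$, the first term determines the order. It is then of order $1$, $\epsilon$ and $\epsilon^2\log(1/\epsilon)\sigma_r/\sigma_{r-1}$, respectively. ∎

## V. Proving Theorem 4.3: Lower Bound

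We tilt the weakest direction and bound what one task reveals about the tilt. Gaussian task coefficients would violate Assumption 1.1 for large $T$, so we use a compactly supported prior.

Let $\beta_t\in\mathbb R^r$ be independent, with density proportional to $(1-\|\beta\|^2)_+^2$. This is the law of $r$ coordinates of a uniform unit vector in $\mathbb R^{r+6}$. Hence $\zeta_t=\sqrt{r+6}\,\beta_t$ has identity covariance. Put $D=\mathrm{diag}(\sigma)$ and $\rho=9\epsilon\le1$. For a unit vector $w\perp e_1,\dots,e_r$, let

$$B_w=[e_1,\dots,e_{r-1},\,e_r+\rho w],\qquad\theta_t^\star=B_wD\zeta_t .$$

Consider one task $(X,y)$. Let $Z$ be the first $r$ columns of $X$, let $z$ be the last column of $Z$, and let $g=Xw$. Then $g\sim N(0,I_n)$ is independent of $Z$, and

$$y=ZD\zeta+\rho\sigma_r\zeta_r\,g+\nu\omega .\tag{5}$$

Let $s=\lambda_{\min}(ZD^2Z^\top)^{1/2}$, which is zero if $n>r$.

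**Lemma 5.1.** *If $n\le r$ or $\nu\ge\epsilon\sigma_r$, then $I(g;y\mid Z)\le C\,\mathcal I$.*

### A. Supporting Lemmas

**Lemma 5.2.** $\Pr(s\le\tau)\le C\pi(\tau)$ *for all $\tau>0$.*

*Proof.* We may assume $n\le r$. If $s\le\tau$, some row of $ZD$ is within $\sqrt n\,\tau$ of the span of the others. Condition on the other rows. The component of this row orthogonal to them is Gaussian, and its covariance is a compression of $D^2$ to codimension $n-1$. By Cauchy interlacing, the eigenvalues of this covariance are at least $\sigma_n^2,\dots,\sigma_r^2$.

The coordinates in its eigenbasis are independent, and each must have magnitude at most $\sqrt n\,\tau$. This has probability at most $\prod_{i=n}^r\min(1,\sqrt n\,\tau/\sigma_i)$. A union bound over the rows completes the proof. ∎

Let $n\le r$. If $Q\in\mathbb R^{n\times r}$ has full row rank and $K=QQ^\top$, then by rotation invariance $Q\beta$ has density

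$$f_K(y)=c_{n,r}(\det K)^{-1/2}\,(1-y^\top K^{-1}y)_+^{\,2+(r-n)/2}.$$

**Lemma 5.3.** *Let $K$ be a random positive definite matrix with $\mathbb E\|K-I\|^4\le\lambda^4$ and $\mathbb E\log_+^2(1/\det K)\le C$. If $y\sim f_K$ given $K$, then $I(K;y)\le C\log(1+\lambda^2)$.*

*Proof.* For every density $\bar f$, we have $I(K;y)\le\mathbb E\,\mathrm{KL}(f_K\|\bar f)$. We take

$$\bar f=(1-\alpha)f_I+\alpha f_0,\qquad\alpha=\min(\lambda^2,1/2),\qquad f_0(y)\propto(1+\|y\|)^{-n-1}.$$

Write $\Delta=\|K-I\|$. Suppose first that $\Delta\le1/2$. Then $f_K$ and $f_I$ vanish outside the ball of radius 2. The exponent in $\sqrt{f_K}$ is at least one, so $|\sqrt{f_K}-\sqrt{f_I}|\le C\Delta$. On the ball, therefore,

$$(f_K-f_I)^2\le C(\Delta^2f_I+\Delta^4),\qquad\bar f\ge f_I/2+c\alpha .$$

Bounding KL by the $\chi^2$-divergence gives

$$\mathrm{KL}(f_K\|\bar f)\le2\int\frac{(f_K-f_I)^2}{\bar f}+2\alpha^2\int\frac{(f_I-f_0)^2}{\bar f}\le C\Big(\Delta^2+\frac{\Delta^4}\alpha+\alpha\Big).$$

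If $\Delta>1/2$, we instead use $\bar f\ge\alpha f_0$, $f_K\le C(\det K)^{-1/2}$, and $\|y\|^2\le1+\Delta$ on the support of $f_K$. These give

$$\mathrm{KL}(f_K\|\bar f)\le C+\log(1/\alpha)+\log_+(1/\det K)+C\log(1+\Delta).$$

Now take expectations. If $\lambda^2\le1/2$, the first case contributes $O(\lambda^2)$. The second case has probability at most $16\lambda^4$. It therefore also contributes $O(\lambda^2)$, by Cauchy–Schwarz for its last two terms. If $\lambda^2>1/2$, the total is at most $C+C\log(1+\lambda)$. ∎

**Lemma 5.4.** *Let $\phi_a$ be the density of $\frac12N(a,I)+\frac12N(-a,I)$. Then*

$$\mathrm{KL}(\phi_a\|\phi_b)\le C\|a-b\|^2\min(1,\|a\|^2+\|b\|^2).$$

*Proof.* Convexity gives the bound $\|a-b\|^2/2$. So assume $\|a\|^2+\|b\|^2\le1$. Then $\phi_b\ge e^{-1/2}\phi_0$. Since $\int\phi_a\phi_b/\phi_0=\cosh(a^\top b)$,

$$\mathrm{KL}(\phi_a\|\phi_b)\le e^{1/2}\int\frac{(\phi_a-\phi_b)^2}{\phi_0}=e^{1/2}\sum_{k=2,4,\dots}\frac{\|a^{\otimes k}-b^{\otimes k}\|^2}{k!}.$$

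Finally, use $\|a^{\otimes k}-b^{\otimes k}\|\le k\|a-b\|\max(\|a\|,\|b\|)^{k-1}$. ∎

### B. Proving Lemma 5.1: Information in One Task

Fix $Z$, and write $I_Z$ for the information between $g$ and $y$ at this value of $Z$. Put $\psi(\tau)=\log(1+\gamma(\tau)^2)$. We bound $I_Z$ in two ways.

**Masking by the other directions.** Let $s>0$. By data processing, we may remove the noise from (5). Define

$$H=(ZD^2Z^\top)^{-1/2},\qquad a=\sigma_rHz,\qquad b=\rho\sigma_rHg .$$

The matrix $HZD$ has orthonormal rows, and its last column is $a$. Given $g$, the vector $Hy/\sqrt{r+6}$ therefore has density $f_K$, where

$$K=I+ab^\top+ba^\top+bb^\top .$$

We have $\|a\|\le\min(1,\sigma_r\|z\|/s)$ and $\|b\|\le9\epsilon\sigma_r\|g\|/s$. Also, $(\epsilon\sigma_r/s)^2\le\gamma(s)+\gamma(s)^2$. Hence the first hypothesis of Lemma 5.3 holds with

$$\lambda=C(1+\|z\|)\big(\gamma(s)+\gamma(s)^2\big).$$

For the second hypothesis, $\|a\|\le1$ gives $K\succeq(I+ba^\top)(I+ba^\top)^\top$. Thus $\det K\ge(1+a^\top b)^2$. The variable $a^\top b$ is a centered Gaussian. Whatever its variance, its density on $[-3/2,-1/2]$ is at most one. It follows that $\mathbb E\log_+^2(1/\det K)\le C$.

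Lemma 5.3 and the inequality $\log(1+ux)\le u\log(1+x)$ for $u\ge1$ now give

$$I_Z\le C(1+\|z\|^2)\,\psi(s).\tag{6}$$

**Masking by the noise.** Let $\nu\ge\epsilon\sigma_r$, so that $\gamma(\nu)\le1$. Reveal the coordinates $\zeta_1,\dots,\zeta_{r-1}$ and the magnitude $|\zeta_r|$. They are independent of $g$, so this can only increase the information.

After the known terms are subtracted, $y/\nu$ has density $\phi_{u(z+\rho g)}$, where $u=|\zeta_r|\sigma_r/\nu$. Comparing it with $\phi_{uz}$ by Lemma 5.4 gives

$$I_Z\le C(1+\|z\|^2)\,\gamma(\nu)^2\le C(1+\|z\|^2)\,\psi(\nu).\tag{7}$$

**Averaging over $Z$.** Let $\nu'=\nu$ if $\nu\ge\epsilon\sigma_r$, and let $\nu'=0$ otherwise. By (6) and (7), almost surely

$$I_Z\le C(1+\|z\|^2)\,\psi(\max(s,\nu')).$$

The density of $z$ multiplied by $1+\|z\|^2$ is at most $C$ times the density of $2z$. Doubling $z$ cannot decrease $s$, and $\psi$ is decreasing. So the factor $1+\|z\|^2$ costs only a constant in expectation. Since $|\psi'(\tau)|\le4\min(1,\gamma(\tau)^2)/\tau$, Lemma 5.2 yields

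$$I(g;y\mid Z)\le C\int_{\nu'}^\infty|\psi'(\tau)|\Pr(s\le\tau)\,d\tau\le C\int_{\nu'}^\infty\min(1,\gamma(\tau)^2)\,\pi(\tau)\,\frac{d\tau}\tau .$$

If $\nu\ge\epsilon\sigma_r$, the right side is $C\mathcal I$. Otherwise $n\le r$, and the part of the integral below $\epsilon\sigma_r$ is at most $\pi(\epsilon\sigma_r)$. Restricting (4) to $[\epsilon\sigma_r,\sigma_r]$ shows that

$$\mathcal I\ge\pi(\epsilon\sigma_r)/4\qquad\text{whenever }\nu<\epsilon\sigma_r .\tag{8}$$

This proves the lemma. ∎

### C. Proof of Theorem 4.3

**The instances lie in $\mathcal P(\sigma)$.** For $T\ge C$, Chebyshev's inequality shows that $\hat C=T^{-1}\sum_t\zeta_t\zeta_t^\top$ satisfies $\|\hat C-I\|\le0.1$ w.p. at least $0.9$. The singular values of $B_w$ lie in $[1,\sqrt2]$. On this event, those of $\Theta^\star/\sqrt T$ are therefore within a factor 2 of the $\sigma_i$. Also,

$$T\|v_t^\star\|^2=\zeta_t^\top\hat C^{-1}\zeta_t\le(r+6)/0.9\le9r .$$

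So $\Theta^\star\in\mathcal P(\sigma)$. It now suffices to give a prior on $w$ under which every estimator misses the span of $B_w$ by more than $\epsilon$ w.p. at least $0.45$.

**Separation.** Suppose $\|w-w'\|\ge1/2$. The normalized last columns of $B_w$ and $B_{w'}$ are at distance at least $\rho/(2\sqrt2)$, and their inner product is nonnegative. The two subspaces are thus at distance at least $\rho/4>2\epsilon$.

**Case 1: $n\le r$ or $\nu\ge\epsilon\sigma_r$.** Draw $w$ uniformly from a $1/2$-separated set of $e^{c_0d}$ or more admissible unit vectors. Such a set exists for large $d$. The tasks are independent given $w$, and the inputs are independent of $w$. By Lemma 5.1,

$$I(w;\text{data})\le T\,I(w;y\mid X)\le T\,I(g;y\mid Z)\le CT\mathcal I .$$

By Fano's inequality, the error probability is at least $1-(CT\mathcal I+\log2)/(c_0d)$. This is at least $1/2$ when $c$ is small and $d$ is large.

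**Case 2: $n>r$ and $\nu<\epsilon\sigma_r$.** By (8), $\mathcal I\ge1/4$. So $nT\le(d-r)/20$ when $c$ is small. Draw $w$ uniformly from the unit sphere of $\mathrm{span}(e_{r+1},\dots,e_d)$. Let $\mathcal K$ be the subspace of this span on which every $X_t$ vanishes, and obtain $w'$ by negating the component of $w$ in $\mathcal K$.

Given the inputs, $w$ and $w'$ have the same law and produce the same data. The component of $w$ orthogonal to $\mathcal K$ has expected squared norm at most $1/20$. By Markov's inequality, $\|w-w'\|\ge1/2$ w.p. at least $0.9$. On that event no output is correct for both, so the error probability is at least $0.45$. ∎

## VI. Proving Theorem 4.4: Upper Bound

We first analyze one stage for a deterministic $W$. The dependence of $W$ on the data is handled in Section VI-C.

### A. The Law of a Flattened Sample

**Lemma 6.1.** *Algorithm 1 accepts with the probability $p_\tau$ given in (3), and*

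$$p_\tau\ge2^{-r/2}\prod_{i=n}^r\min(1,\tau/\sqrt{m_i}).$$

*Given acceptance, $x\sim N(0,G^{-1})$, and $\tilde y-x^\top\theta_t^\star\sim N(0,\nu^2)$ is independent of $x$.*

*Proof.* Let $k\ge1$ and fix $h\ne0$. By rotation invariance, $\|h\|^2/(h^\top(Z^\top Z)^{-1}h)$ has the law of the squared distance from one column of $Z$ to the span of the other $k-1$. The columns lie in $\mathbb R^{k+1}$, so this law is $\chi_2^2$. Step 2 is therefore passed with probability exactly $e^{-\|h\|^2/2}$.

Averaging over $h$ gives the first product in (3). Given that step 2 is passed, the coordinates $u_i^\top x=h_i$ for $i\le k$ are independent $N(0,(1+m_i/\tau^2)^{-1})$ variables.

Given $(Z,h)$, the unit vector $\xi$ is fixed. So the component of $x$ orthogonal to $u_1,\dots,u_k$ is standard Gaussian, and the noise in $\tilde y$ is an independent $N(0,\nu^2)$ variable. This also holds for $k=0$. Step 4 changes the precision of $u_i^\top x$ to $1+m_i/\tau^2$ for $i>k$, and contributes the second product in (3).

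If $i\le k$, then $m_i>\tau^2$. If $k<i<n$, then $m_i\le\tau^2$. In both cases the factor in (3) is at least $2^{-1/2}$. For $i\ge n$, it is at least $2^{-1/2}\min(1,\tau/\sqrt{m_i})$. ∎

### B. Analysis of One Stage

In this subsection, $W$ is deterministic and $\delta$-accurate, and $\delta>\epsilon\sigma_r/4$. The target of step 4 is $\Phi=M^{-1/2}\Sigma M^{-1/2}$.

**Lemma 6.2.** $J\ge c\,\mathcal I$.

*Proof.* By (2), $\hat\sigma^2\ge\sigma_r^2/8$ and $m_i\le8\sigma_i^2+\delta^2$. For $\tau\in\mathcal T$, this gives $\hat\gamma_\tau\ge\gamma(\tau)/12$ and, by Lemma 6.1, $p_\tau\ge c\pi(\tau)$. We cover the range of (4) by three kinds of intervals.

- For $\tau\in\mathcal T$, the interval $[\tau,2\tau]$ contributes at most $2^r\gamma(\tau)^2\pi(\tau)\le Cp_\tau\hat\gamma_\tau^2$.
- For the last scale $\tau\in\mathcal T$, the interval $[\tau,\infty)$ contributes at most $\gamma(\tau)^2$. At this scale $p_\tau\ge2^{-r/2}$.
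- The range extends below $\tau_0$ only if $\tau_0=\delta$. That part contributes at most $\pi(\delta)/2$, and $\hat\gamma_\delta=1$.

Adding these bounds gives $\mathcal I\le CJ$. ∎

**Lemma 6.3.** *Let $\Pi=I$ if $m_r<7\delta^2$, and let $\Pi=UU^\top$ otherwise. Then $\|(\tilde\Phi-\Phi)\Pi\|\le\eta$ w.p. at least $1-2\cdot81^de^{-cTJ}$.*

*Proof.* **Bias.** Given acceptance, $\tilde x=G^{1/2}x$ is standard Gaussian. Two Gaussian integrations by parts give

$$\mathbb EY_{t\tau}=p_\tau c_{t\tau}\,\theta_t^\star\theta_t^{\star\top},\qquad c_{t\tau}=\exp\Big(-\frac{\theta_t^{\star\top}G^{-1}\theta_t^\star+\nu^2}{2\Lambda^2\tau^2}\Big).$$

Let $\ell_t=\theta_t^{\star\top}\Sigma^\dagger\theta_t^\star=T\|v_t^\star\|^2$. By (2), $\theta_t^{\star\top}M^{-1}\theta_t^\star\le2\ell_t$. Since $\tau^2G\succeq M$ and $\tau\ge\nu$, we get $0\le1-c_{t\tau}\le(2\ell_t+1)/(2\Lambda^2)$. The weights $p_\tau\hat\gamma_\tau^2/J$ sum to one, so

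$$\|\mathbb E\tilde\Phi-\Phi\|\le\frac1T\sum_t\frac{\ell_t(2\ell_t+1)}{\Lambda^2}\le\frac{3\mu^4r^2}{\Lambda^2}=\frac\eta2 .$$

**Moments.** Let $R=(W+\tau^2I)^{1/2}M^{-1/2}$, which is symmetric. On acceptance,

$$M^{-1/2}Y_{t\tau}M^{-1/2}=-\Lambda^2\cos\big(\tilde y/(\Lambda\tau)\big)\,R(\tilde x\tilde x^\top-I)R .$$

Fix unit vectors $a$ and $b$ with $\Pi b=b$. We always have $\|R\|\le\tau/\delta$. If $\Pi=UU^\top$, then $\|Rb\|^2\le1+\tau^2/\hat\sigma^2$. If $\Pi=I$, then $\hat\sigma^2<8\delta^2$, and so $\|Rb\|^2\le8\tau^2/\hat\sigma^2$. In both cases $\|Ra\|\|Rb\|\le3/\hat\gamma_\tau$.

Hence the contribution of task $t$,

$$\Gamma_t=\sum_\tau\hat\gamma_\tau^2\,a^\top M^{-1/2}Y_{t\tau}M^{-1/2}b,$$

satisfies $|\Gamma_t|\le3\Lambda^2\sum_\tau\hat\gamma_\tau Q_\tau$. Here $Q_\tau=0$ on rejection. On acceptance, $Q_\tau=1+|g_1g_2|$ for two standard normal variables $g_1,g_2$. Thus $\Pr(Q_\tau>i)\le Cp_\tau e^{-i/4}$ for all integers $i\ge0$.

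The variables $Q_\tau$ of one task are dependent. However, $\hat\gamma_{2\tau}\le\hat\gamma_\tau/2$, so

$$\sum_\tau\hat\gamma_\tau Q_\tau\le\sum_{i\ge0}\sum_\tau\hat\gamma_\tau\mathbf 1\{Q_\tau>i\}\le2\sum_{i\ge0}\max_\tau\hat\gamma_\tau\mathbf 1\{Q_\tau>i\}.$$

By Minkowski's inequality and $\hat\gamma_\tau\le1$, for every integer $q\ge2$,

$$(\mathbb E|\Gamma_t|^q)^{1/q}\le C\sum_{i\ge0}\Big(\sum_\tau\hat\gamma_\tau^q\,p_\tau e^{-i/4}\Big)^{1/q}\le CqJ^{1/q}.$$

Therefore $\mathbb E|\Gamma_t|^q\le q!\,C^qJ$.

**Concentration.** We use Bernstein's inequality [18, Theorem 2.10 and Corollary 2.11]. It states that if independent variables satisfy $\sum_t\mathbb E|\Gamma_t|^q\le\frac12q!\,vB^{q-2}$ for all integers $q\ge2$, then

$$\Pr\Big(\Big|\sum_t(\Gamma_t-\mathbb E\Gamma_t)\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2(v+Bu)}\Big).$$

Take $v=CTJ$, $B=C$ and $u=\eta TJ/4$. Then $|a^\top(\tilde\Phi-\mathbb E\tilde\Phi)b|\le\eta/4$, except w.p. $2e^{-cTJ}$. A union bound over two $1/4$-nets, each of size at most $9^d$, gives $\|(\tilde\Phi-\mathbb E\tilde\Phi)\Pi\|\le\eta/2$. Adding the bias proves the lemma. ∎

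**Lemma 6.4.** *If $\|(\tilde\Phi-\Phi)\Pi\|\le\eta$, the stage produces a $(\delta/2)$-accurate matrix $W_+$, for every value of $\Xi$.*

*Proof.* We first show that

$$\|\hat\Phi-\Phi\|\le100\eta .\tag{9}$$

The matrix $\Phi$ is positive semidefinite of rank $r$. If $m_r<7\delta^2$, Weyl's inequality shows that every discarded eigenvalue has magnitude at most $\eta$. So $\|\hat\Phi-\Phi\|\le2\eta$.

Now let $m_r\ge7\delta^2$. By (2), $\frac12I-\delta^2M^{-1}\preceq\Phi\preceq2I$. Hence $U^\top\Phi U\succeq\frac38I$ and $U^\top\tilde\Phi U\succeq\frac14I$. Since $\Phi$ has rank $r$,

$$\Phi=(\Phi U)(U^\top\Phi U)^{-1}(\Phi U)^\top .$$

Replace the three factors by their estimates, one at a time. Since $\|\Phi U\|\le2$ and $\|\tilde\Phi U\|\le3$, the total error is at most $(12+64+6)\eta$. This proves (9).

By (9), $\|F\|^2\le2.05$, so the perturbation changes $FF^\top$ by at most $3\eta$. Let $N=\Sigma+(\delta/2)^2I$. By (2), $M\preceq8N$. Hence

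$$\pm(W_+-\Sigma)\preceq103\eta M\preceq824\eta N\preceq N/2 .$$

This implies (2) for $W_+$ and $\delta/2$. ∎

### C. Proof of Theorem 4.4

**Stopping.** Let $W$ be $\delta$-accurate, and let $a$ be a unit vector orthogonal to $U^\star$. By (2),

$$m_r\|U^\top a\|^2\le a^\top Wa\le\delta^2 .$$

So if the test in step 1 is passed, then $\mathrm{SD}_2(U,U^\star)\le\epsilon$. Also by (2), $m_r\ge\sigma_r^2/8-\delta^2/2$, so the test is passed whenever $\delta\le\epsilon\sigma_r/4$.

It remains to show that all iterates are accurate. While they are, at most $S$ stages are executed, and each has $\delta>\epsilon\sigma_r/4$.

**Reusing the data.** Let stage $j$ start from $A_j$ and $\delta_j=2^{-j}\delta_0$, and put $N_j=\Sigma+\delta_j^2I$. Define

$$\mathcal A_j=\{A\in\mathbb R^{d\times r}:AA^\top\text{ is }\delta_j\text{-accurate}\}.$$

For $A\in\mathcal A_j$, let $F_j(A,\text{data})$ be the probability, over the internal randomness, that steps 2–6 started from $A$ fail to produce a member of $\mathcal A_{j+1}$. By Lemmas 6.2–6.4, for every fixed $A\in\mathcal A_j$ and every $j<S$,

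$$\mathbb E\,F_j(A,\text{data})\le2\cdot81^de^{-cT\mathcal I}.\tag{10}$$

This covers stage 0, since $A_0=0$.

Let $j\ge1$, and let $\mathsf v$ be the volume of the unit ball in $\mathbb R^{dr}$. Every $A\in\mathcal A_j$ satisfies $AA^\top\preceq2N_j$, and hence $\|N_j^{-1/2}A\|_F^2\le2r$. Therefore

$$\mathrm{vol}(\mathcal A_j)\le(\det N_j)^{r/2}(2r)^{dr/2}\,\mathsf v .$$

Condition on the data and on everything drawn before the perturbation of stage $j-1$. If $A_{j-1}\in\mathcal A_{j-1}$, the matrix $M$ of that stage satisfies $M\succeq N_j/2$. The conditional density of $A_j=M^{1/2}(F+\Xi)$ is then at most

$$\frac{2^{dr/2}}{(\det N_j)^{r/2}\,\eta^{dr}\,\mathsf v}.$$

This bound does not depend on the data. Integrating $F_j$ against it over $\mathcal A_j$ and applying (10) gives

$$\Pr(\text{stage }j\text{ is the first to fail})\le(4r/\eta^2)^{dr/2}\cdot2\cdot81^de^{-cT\mathcal I}\le e^{Cd-cT\mathcal I}.$$

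The total failure probability is at most $Se^{Cd-cT\mathcal I}$. This is at most $e^{-d}$ when $T\ge C(d+\log S)/\mathcal I$. ∎

## VII. Conclusions

For fixed rank and task size, with Gaussian inputs and incoherent right singular vectors, the number of tasks needed to learn a shared subspace has order $d/\mathcal I$. This holds for every spectrum and noise level, provided $d$ exceeds a constant and $\log\log(\kappa/\epsilon)$. One decentralized algorithm attains the bound in all these cases.

Two questions remain open. Our constants grow at least exponentially with $r$, so the sharp dependence on a growing rank is not settled. Also, the weaker incoherence condition of [1] allows a direction to be carried by a small fraction of the tasks. Under that condition we have proved only the lower bound.

## References

[1] S. Moothedath and N. Vaswani, "Decentralized communication-efficient multi-task representation learning," arXiv:2204.08117.

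[2] D. Kang and S. Moothedath, "Beyond centralization: Provable communication efficient decentralized multi-task learning," arXiv:2512.22675.

[3] S. Nayer and N. Vaswani, "Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections," *IEEE Trans. Inf. Theory*, 2023.

[4] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh, "Sample efficient linear meta-learning by alternating minimization," arXiv:2105.08306.

[5] S. Ding, F. Du, and C. Fang, "Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation," arXiv:2605.00473.

[6] N. Tripuraneni, C. Jin, and M. I. Jordan, "Provable meta-learning of linear representations," *ICML*, 2021.

[7] X. Niu, L. Su, J. Xu, and P. Yang, "Learning with shared representations: Statistical rates and efficient algorithms," arXiv:2409.04919.

[8] T. Cai, A. Chakraborty, and S. Kpotufe, "The geometry of multitask learning: Sharp rates for shared subspace estimation," arXiv:2610.40713.

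[9] K. Yang and Y. Wu, "Finite-resolution information in Gaussian covariance sketches," arXiv:2612.16060.

[10] M. Azizyan, A. Krishnamurthy, and A. Singh, "Extreme compressive sampling for covariance estimation," arXiv:1506.00898.

[11] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, 2009.

[12] K.-C. Li, "On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma," *J. Amer. Statist. Assoc.*, 1992.

[13] I. Diakonikolas, D. M. Kane, and A. Stewart, "Learning geometric concepts with nasty noise," *STOC*, 2018.

[14] G. Kamath, J. Li, V. Singhal, and J. Ullman, "Privately learning high-dimensional distributions," *COLT*, 2019.

[15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," *NeurIPS*, 2015.

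[16] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, 2009.

[17] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, 2011.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
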